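# A Short Proof of the Gaussian Measurement Bound for Exact Recovery of Block-Sparse Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Han, Wang, Jing, and Zhang on the number of Gaussian measurements that suffice to recover block-sparse signals by mixed $l_2/l_q$ minimization, $0<q\le1$. Recovery is deduced from a single inner product, without splitting the tail of the error into sparse pieces. This works under the block restricted isometry condition $\delta_{2k}<1/\sqrt2$, which is weaker than theirs and is sharp for $q=1$. The Gaussian estimate is deduced by testing in a single random direction, without a net. All constants are explicit.

## 1. Introduction and Main Results

Block-sparse recovery asks for a signal $\mathbf x\in\mathbb R^N$ from measurements $\mathbf y=\Phi\mathbf x\in\mathbb R^M$ when the nonzero entries of $\mathbf x$ occupy a few prescribed groups, as they do for multiband signals. Let $N=md$, and divide $\mathbf x$ into consecutive blocks $\mathbf x[1],\dots,\mathbf x[m]\in\mathbb R^d$. We call $\mathbf x$ *block $k$-sparse* if at most $k$ blocks are nonzero. Throughout, $1\le k\le m$ and logarithms are natural. For $0<q\le1$, the mixed $l_2/l_q$ method [1, 2] solves

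$$
\min_{\mathbf x'}\ \|\mathbf x'\|_{2,q}^q=\sum_{i=1}^m\|\mathbf x'[i]\|_2^q
\qquad\text{s.t.}\quad \Phi\mathbf x'=\mathbf y. \tag{1}
$$

Its analysis uses the block restricted isometry property (block-RIP) of Eldar and Mishali.

**Definition 1** (see [1]). The block-RIP constant $\delta_s=\delta_s(\Phi)$ is the least $\delta\ge0$ such that $\big|\|\Phi\mathbf x\|_2^2-\|\mathbf x\|_2^2\big|\le\delta\|\mathbf x\|_2^2$ for all $\mathbf x$ with at most $s$ nonzero blocks.

For a set $U$ of block indices, let $\Phi_U$ be the corresponding column submatrix, and let $\mathbf x_U$ be $\mathbf x$ with its other blocks set to zero. Writing $\|\cdot\|$ for the operator norm, we have by the spectral theorem

$$
\delta_s=\max_{|U|\le s}\|I-\Phi_U^T\Phi_U\|. \tag{2}
$$

Eldar and Mishali [1] proved recovery for $q=1$ when $\delta_{2k}<\sqrt2-1$. Han, Wang, Jing, and Zhang [3, Theorem 2] proved it for $0<q\le1$ when

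$$
\delta_{2k}<\rho(q):=\frac12-\frac q4\left(\frac{2-q}{3}\right)^{2/q-1}. \tag{3}
$$

Clearly $0<\rho(q)<1/2$. Their main result [3, Theorem 3] bounds the number of Gaussian measurements that guarantee (3), and hence recovery.

Earlier proofs of such recovery conditions decompose the tail of a null vector into sparse vectors. Cutting it into consecutive groups gives the textbook condition $\delta_{2k}<1/3$ [4, Theorem 6.9], [5, Section 15.3], which does not cover (3). Additional inequalities raise the threshold to $4/\sqrt{41}$ [6]. Cai and Zhang [7] reached $1/\sqrt2$, which is optimal for $q=1$ [8]. They combine an inductively constructed convex decomposition with a quadratic identity and a tuned parameter. Block versions appear in [9, 10], and the decomposition remains the basic tool in recent work [11]. It is also known that uniform recovery passes from $q=1$ to $q<1$; see [12] for $d=1$. Thus our contribution to the next statement is its proof, which uses no such decomposition.

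**Theorem 2.** *If $\delta_{2k}(\Phi)<1/\sqrt2$, then for every $q\in(0,1]$, every block $k$-sparse $\mathbf x$ is the unique solution of (1) with $\mathbf y=\Phi\mathbf x$. In particular, this holds under (3).*

Gaussian block-RIP estimates are usually obtained from deviation bounds for extreme singular values [1] or from nets of the sphere [13, 14]. We use neither in proving the main theorem.

**Theorem 3.** *Let $\Phi$ be an $M\times md$ matrix with independent $N(0,1)$ entries, and let $q\in(0,1]$. Suppose that*

$$
M\ge C_1(q)\,kd+C_2(q)\,k\log\frac mk,
\qquad C_1(q)=\frac{125}{\rho(q)^2},\quad C_2(q)=\frac{72}{\rho(q)^2}. \tag{4}
$$

*Then, with probability exceeding $1-1/\binom mk$, the matrix $\Phi/\sqrt M$ satisfies (3), and every block $k$-sparse $\mathbf x$ is the unique solution of (1) with $\mathbf y=\Phi\mathbf x$.*

This contains [3, Theorem 3], whose hypothesis has the larger term $kd\log(m/k)$ in place of $k\log(m/k)$. The normalization by $\sqrt M$ is implicit in that statement and does not affect (1). That statement also leaves $C_1(q)$ and $C_2(q)$ unspecified. The formulas proposed in its proof depend on $m/k$ and cannot be correct, as we show in Section 4.

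Section 2 contains three elementary lemmas, and Section 3 derives both theorems from them. Section 4 discusses the constants, and Section 5 concludes. No cited result is used in the proofs.

## 2. Fundamental Lemmas

The first lemma is the finite form of the classical bathtub principle [15, Theorem 1.14]. It can be viewed as the dual of the polytope lemma of [7].

**Lemma 4.** *Let $(a_i)$ and $(b_i)$ be finite families with $0\le a_i\le1$, $\sum_i a_i\le k$, and $b_i\ge0$. Let $T$ index the $k$ largest $b_i$, or all of them if there are fewer than $k$. Then $\sum_i a_ib_i\le\sum_{i\in T}b_i$.*

*Proof.* This is clear if $T$ contains every index. Otherwise $|T|=k$, and with $\beta=\min_{i\in T}b_i$,

$$
\sum_i a_ib_i\le k\beta+\sum_i a_i(b_i-\beta)\le k\beta+\sum_{i\in T}(b_i-\beta)=\sum_{i\in T}b_i. \qquad\square
$$

The second lemma takes the place of a net. Estimating an extreme eigenvalue with a random vector is an idea of Dixon [16]. Averaging has been used instead of nets in other settings, for example by Hastings [17] and in the PAC-Bayesian method [18].

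**Lemma 5.** *If $A$ is a symmetric $n\times n$ matrix and $\mathbf u$ is uniform on the unit sphere of $\mathbb R^n$, then*

$$
P\left(|\langle A\mathbf u,\mathbf u\rangle|\ge\tfrac12\|A\|\right)\ge2\cdot3^{-n}.
$$

*Proof.* Let $\mathbf v$ be a unit eigenvector whose eigenvalue has modulus $\|A\|$, and let $\theta$ be the angle between $\mathbf u$ and $\mathbf v$. Since $A$ preserves $\mathbf v^\perp$,

$$
|\langle A\mathbf u,\mathbf u\rangle|\ge\|A\|(\cos^2\theta-\sin^2\theta),
$$

which is at least $\|A\|/2$ when $\sin\theta\le1/2$. Write $\mathbf u=\mathbf w/\|\mathbf w\|_2$ with $\mathbf w$ uniform in the unit ball. That ball contains the two disjoint balls of radius $\frac13$ centered at $\pm\frac23\mathbf v$. Each has probability $3^{-n}$, and on each $\sin\theta\le\frac{1/3}{2/3}=\frac12$. $\square$

The third lemma is the usual Chernoff bound for a chi-square variable.

**Lemma 6.** *If $g_1,\dots,g_M$ are independent $N(0,1)$ variables and $0<\delta\le1$, then*

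$$
P\Big(\Big|\frac1M\sum_{j=1}^M g_j^2-1\Big|\ge\frac\delta2\Big)\le2e^{-M\delta^2/24}.
$$

*Proof.* For $|t|\le1/6$,

$$
\log E\,e^{t(g_1^2-1)}=-t-\tfrac12\log(1-2t)=\sum_{r\ge2}\frac{(2t)^r}{2r}\le\frac{t^2}{1-2|t|}\le\frac32t^2.
$$

Markov's inequality with $t=\pm\delta/6$ bounds each tail by $\exp(M\delta^2/24-M\delta^2/12)$. $\square$

## 3. Proofs of Theorems

We pair a null vector with the image of its $k$ largest blocks under $I-\Phi^T\Phi$. The bound we use on this image is familiar from the analysis of hard thresholding [4, Lemma 6.16].

*Proof of Theorem 2.* If the conclusion fails for $\mathbf x$, there is $\mathbf h\ne0$ with $\Phi\mathbf h=0$ and $\|\mathbf x+\mathbf h\|_{2,q}^q\le\|\mathbf x\|_{2,q}^q$. Put $a_i=\|\mathbf h[i]\|_2$. Since $\|\mathbf x[i]+\mathbf h[i]\|_2^q\ge\|\mathbf x[i]\|_2^q-a_i^q$, the inequality

$$
\sum_{i\notin S}a_i^q\le\sum_{i\in S}a_i^q
$$

holds when $S$ is the block support of $\mathbf x$. It therefore also holds when $S$ indexes the $k$ largest $a_i$, and we fix this choice.

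Rescale $\mathbf h$ so that $\|\mathbf h_S\|_2^2=\sum_{i\in S}a_i^2=k$. Then $a_i\le1$ for $i\notin S$, and

$$
\sum_{i\notin S}a_i\le\sum_{i\notin S}a_i^q\le\sum_{i\in S}a_i^q\le k, \tag{5}
$$

where the last step is the concavity of $t\mapsto t^{q/2}$.

Let $\mathbf z=(I-\Phi^T\Phi)\mathbf h_S$ and $b_i=\|\mathbf z[i]\|_2$. By (5), Lemma 4 applies to the indices outside $S$. With the resulting set $T$, which has at most $k$ elements,

$$
k=\langle\mathbf z,\mathbf h\rangle
\le\sum_{i\in S}a_ib_i+\sum_{i\in T}b_i
\le\sqrt{2k}\,\|\mathbf z_{S\cup T}\|_2
\le\sqrt{2k}\,\delta_{2k}\sqrt k. \tag{6}
$$

The four steps use, in order, $\Phi\mathbf h=0$, Lemma 4, the Cauchy–Schwarz inequality, and (2) with $U=S\cup T$. Hence $\delta_{2k}\ge1/\sqrt2$, a contradiction. $\square$

*Proof of Theorem 3.* Let $0<\delta\le1$. Fix a set $U$ of blocks that is a union of two $k$-element sets, and put $A=I-\Phi_U^T\Phi_U/M$. This matrix has order $n\le2kd$. Let $\mathbf u$ be uniform on the unit sphere of $\mathbb R^n$ and independent of $\Phi$. Then

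$$
2\cdot9^{-kd}\,P(\|A\|\ge\delta)\le P\left(|\langle A\mathbf u,\mathbf u\rangle|\ge\delta/2\right)\le2e^{-M\delta^2/24}. \tag{7}
$$

For the left inequality, condition on $\Phi$ and use Lemma 5. For the right one, condition on $\mathbf u$ and use Lemma 6, since $\Phi_U\mathbf u$ is then a standard Gaussian vector.

There are at most $\binom mk^2$ such sets $U$, and every set of at most $2k$ blocks lies in one of them. By (2) and (7),

$$
P\left(\delta_{2k}(\Phi/\sqrt M)\ge\delta\right)\le\binom mk^2\,9^{kd}\,e^{-M\delta^2/24}. \tag{8}
$$

Take $\delta=\rho(q)$. Since $125/24>3+\log9$ and $\binom mk\le(em/k)^k$, hypothesis (4) gives

$$
\frac{M\delta^2}{24}>kd\log9+3k\log\frac{em}{k}\ge kd\log9+3\log\binom mk.
$$

So the right side of (8) is less than $1/\binom mk$. Outside the event in (8), $\Phi/\sqrt M$ satisfies (3), and Theorem 2 gives the recovery of all block $k$-sparse signals. $\square$

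*Remark 7.* If only recovery is wanted, take $\delta=1/\sqrt2$ in (8). The same calculation shows that

$$
M\ge250\,kd+144\,k\log\frac mk \tag{9}
$$

suffices for all $q\in(0,1]$ simultaneously, with the same probability bound.

*Remark 8.* The saving in (6) comes from choosing $T$ by the sizes of the blocks of $\mathbf z$ instead of those of $\mathbf h$. The block-RIP is then used once, on one set. Even the textbook proof for $\delta_{2k}<1/3$ needs a partition of the whole tail, a comparison of successive groups, and a restricted orthogonality estimate for each group.

Likewise, the net proof of (8) constructs a net, bounds its size by volumes, transfers the quadratic form from the net to the sphere, and takes a union bound over the net. Lemma 5 and the single line (7) replace these steps. They also lose less: at deviation level $\delta/2$, the standard net costs a factor $9^n$ [14, Lemmas 5.2 and 5.4], whereas Lemma 5 costs $3^n/2$.

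## 4. Numerical Examples

We first evaluate the constants in (4). The logarithmic derivative of $\frac12-\rho(q)$ is $2q^{-2}\log\frac3{2-q}>0$. Thus $C_1(q)$ and $C_2(q)$ decrease as $q$ decreases, as asserted in [3, Remark 8]. Some values, rounded up, are as follows.

| $q$ | $\rho(q)$ | $C_1(q)$ | $C_2(q)$ |
|---|---|---|---|
| $1$ | $5/12$ | $720$ | $415$ |
| $1/2$ | $31/64$ | $533$ | $307$ |
| limit as $q\to0$ | $1/2$ | $500$ | $288$ |

Our second example shows why the formulas for $C_1(q)$ and $C_2(q)$ attached to [3, (35)] must be replaced. They depend on $m$ only through a factor $(m/k)H(k/m)$ in the denominator, where $H(p)=-p\log p-(1-p)\log(1-p)$. Take $k=d=1$. Since $mH(1/m)\ge\log m$, those formulas would allow a fixed $M$ as $m\to\infty$. But (3) implies $\delta_2<1/2$, so the $m$ columns of $\Phi/\sqrt M$ would have norms at most $\sqrt{3/2}$ and mutual distances at least $1$. For fixed $M$ and large $m$, no such points exist in $\mathbb R^M$.

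## 5. Conclusion

The Gaussian measurement bound of [3] reduces to the two chains of inequalities (6) and (7). The first gives recovery for every $0<q\le1$ under the Cai–Zhang condition $\delta_{2k}<1/\sqrt2$. The second gives the block-RIP from a scalar Chernoff bound. Together they prove the theorem with its stated probability, with explicit constants depending only on $q$, and with $k\log(m/k)$ in place of $kd\log(m/k)$.
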